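# Removing the Attention Bias from Graph Transformers at an Optimal, Size-Independent Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph transformers (GTs) usually receive the graph through an $n\times n$ attention bias. This bias underlies their known expressivity, but it also costs quadratic memory and obstructs the use of standard attention kernels. Here, we show that at any fixed accuracy the bias can be removed. Every bias, whatever its rank, density, or magnitude, can be replaced by $O(1/\varepsilon^2)$ positional coordinates appended to the queries and keys. This number does not depend on the size of the graph. The network keeps its tokens, layers, heads, and weights, and its graph-level output and mean node output change by at most $\varepsilon$, simultaneously for all node features. We prove that $1/\varepsilon^2$ is optimal and extend the construction to learnable biases. Finally, we show that nearly linear dimension is necessary if one demands exact equivariance or accuracy at every node on every input.

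## 1 Introduction

A transformer processes a set of tokens and must be told how these tokens are related. In graph learning, this is done in two ways. An *absolute* positional embedding (PE) attaches a vector to each node. A *relative* PE attaches a value to each pair of nodes and adds it to the attention logits as a bias (Ying et al., 2021). Current theory favors the second option. Stoll et al. (2025) prove that their Generalized-Distance Transformer (GDT), which consists of softmax attention with a bias, matches the Generalized-Distance Weisfeiler–Leman algorithm (GD-WL) of Zhang et al. (2023). They also name its price among their limitations: the learnable bias prevents training with off-the-shelf kernels of the FlashAttention type (Dao et al., 2022), and it is stored as a dense tensor.

It is therefore natural to ask whether an absolute PE of small dimension can do the work of the bias. Three obstacles suggest that it cannot: *high rank*, *node features*, and *depth*. First, almost every zero-one matrix is entrywise far from all matrices of rank $o(n)$ (Alon et al., 1985). Second, a PE is fixed before the node features are seen, and in their presence converting a relative PE into an equivariant absolute one can lose expressivity (Black et al., 2024). Third, a deep network may route everything through a few tokens, so an error that is small on average in one layer can dominate the next.

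**Present work** We overcome all three obstacles and determine the dimension needed to replace a bias. Concretely, we show that

1. every bias can be replaced by an absolute PE of dimension $O(1/\varepsilon^2)$, for all node features at once and independently of the graph size;
2. a learnable bias can be replaced using a PE that is drawn without knowledge of any weights; and
3. the rate $1/\varepsilon^2$ is optimal, while exact equivariance and worst-node accuracy each force nearly linear dimension.

*Hence, every graph-level prediction that a GDT makes with a fixed margin can also be made by plain, unbiased attention with a constant number of extra coordinates.*

**Related work** Black et al. (2024) show that absolute and relative PEs have the same distinguishing power on graphs without features. Bechler-Speicher et al. (2026) study trade-offs between particular graph tokenizations. Feeding positions directly into queries and keys appears in Ke et al. (2021), and FlashBias (Wu et al., 2025) uses it for biases of approximately low rank.

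The closest theoretical results concern a single head with a sparse pattern. Likhosherstov et al. (2021) approximate attention matrices with few nonzero entries per row and column in dimension $O(\log n)$. Sanford et al. (2023) average over $s$ tokens per row in dimension $O(s)$, or $O(s\log n)$ at finite precision. Our Lemma 9 extends the polynomial and random-projection arguments of these works. For dense graphs, Finkelshtein et al. (2024) obtain size-independent low-rank surrogates from weak regularity. Our theorem needs none of these assumptions and applies to entire networks.

Sampling neighbors or attention entries is common (Hamilton et al., 2017; Shirzad et al., 2024), with guarantees typically stated for a given input. Our sampling rates follow the degree-based rates of Spielman and Teng (2011), and our sample weights are the balance heuristic of Veach and Guibas (1995). The resulting norm bound is of the type proved by Gittens and Tropp (2009). Our lower bound combines the sign-pattern counting of Alon et al. (1985) with a packing argument in the spirit of lower bounds for cut sketches (Andoni et al., 2016; Carlson et al., 2019).

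## 2 Bias-free graph transformers

In this section, we define the biased and the bias-free model and state our main results.

### 2.1 Biased attention and the GDT

We consider tokens $[n]=\{1,\dots,n\}$ with $n\ge3$, one of which is the `[cls]` token used for graph-level predictions. We write $|\cdot|$ for the Euclidean norm. A *bias* $B=(B^1,\dots,B^h)$ consists of one $n\times n$ matrix per head, with entries in $\mathbb R\cup\{-\infty\}$ and a finite entry in each row. This covers edge embeddings, distances, relative random-walk probabilities (RRWP; Ma et al., 2023), and local or causal masks.

**Attention** For a non-negative matrix $P$ without zero rows, let

$$
\mathsf{Att}_P(q,k,v)_i:=\frac{\sum_j P_{ij}\,e^{\langle q_i,k_j\rangle}\,v_j}{\sum_j P_{ij}\,e^{\langle q_i,k_j\rangle}}.
$$

Softmax attention with bias $B^c$ is the case $P=\exp B^c$, taken entrywise. Rescaling a row of $P$ has no effect. A layer updates the token states by

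$$
x_i\leftarrow F(x_i,a^1_i,\dots,a^h_i),\qquad a^c:=\mathsf{Att}_{\exp B^c}\big(q^c(X),k^c(X),v^c(X)\big).
$$

Here $X$ is the matrix of states, and the maps $q^c,k^c,v^c,F$ act token-wise and may differ between layers.

**Regular networks** Let $R\ge0$ and $\Lambda\ge1$. A network is *$(R,\Lambda)$-regular* if, in every layer,

- $|q^c|\le\sqrt R$, $|k^c|\le\sqrt R$, and $|v^c|\le1$; and
- the maps $q^c,k^c,v^c,F$ are $\Lambda$-Lipschitz, where for $F$ we add the distances of the arguments.

LayerNorm with a positive stabilizing constant is bounded and Lipschitz. After rescaling the values, every GDT with the pre-normalized layers of Stoll et al. and ReLU or GELU activations is therefore regular, with $R$ and $\Lambda$ independent of the graph. We assume no bound on the inputs or on the bias. The latter matters because, on a graph of bounded degree, the bias must be of order $\log n$ for the neighbors of a node to receive constant attention mass.

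### 2.2 Defining the bias-free model

An *absolute PE of dimension $r$* assigns vectors $u^c_i,w^c_i\in\mathbb R^r$ to each token $i$ and head $c$. It does not depend on the input $X$. The *bias-free model* is the same network, run without any bias on the queries $(q^c(x_i),u^c_i)$ and keys $(k^c(x_j),w^c_j)$. Equivalently, $B^c$ is replaced by $M^c_{ij}=\langle u^c_i,w^c_j\rangle$, a matrix that is never formed.

Let $x_i$ and $x'_i$ be the final states of the biased and the bias-free version of a network $\mathcal N$ on input $X$. We define

$$
\mathsf{err}(\mathcal N):=\sup_X\Big(|x_{\texttt{[cls]}}-x'_{\texttt{[cls]}}|+\frac1n\sum_i|x_i-x'_i|\Big).
$$

This controls graph-level predictions and mean node-level Lipschitz losses on all inputs, including inputs chosen with knowledge of the PE.

### 2.3 The expressive power of the bias-free model

We can now state our main result; see Appendix B for the proof.

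**Theorem 1.** *For every bias $B$ and every integer $s\ge1$, there is an absolute PE of dimension $8s+2$ such that, for all $R,\Lambda,L$, every $(R,\Lambda)$-regular network $\mathcal N$ with $L$ layers satisfies*

$$
\mathsf{err}(\mathcal N)\le\frac{18\,(6h^2\Lambda^2e^{3R})^L}{\sqrt s}.
$$

*The same bound is attained by a PE of dimension $O(s^2\log^3(ns))$ whose vectors have squared norm $O(\sqrt s\log(ns))$ and whose entries have $O(\log(s\log n))$ bits.*

For a fixed network, dimension $O(1/\varepsilon^2)$ thus suffices on graphs of every size. Relabeling the nodes uniformly at random before constructing the PE makes the model equivariant in distribution and preserves the bound for every outcome.

The PE does not approximate $B$ entrywise. Instead, we replace $B$ by a sparse pattern that acts almost identically on all inputs, and we then realize this pattern in low rank. Sampling a few keys per query is not enough. For example, if `[cls]` attends to $\sqrt n$ hubs that each average a private block of tokens, then an input supported on the unsampled tokens is missed entirely. We therefore weight tokens by their influence on the output and also let every key sample a few queries. Grothendieck's inequality extends the resulting guarantee from sign vectors to queries, keys, and values of any dimension. The sampled pattern may have dense rows and columns, but each of its subgraphs is sparse, which suffices for low rank.

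> **Insight 1:** At any fixed accuracy, relative PEs can be traded for absolute PEs whose dimension is independent of the graph size.

**Learnable biases** The PE of Theorem 1 depends on $B$, which changes during training. To remove this dependence, we say that a family of biases has *envelope* $(P,S)$ if $P$ is row-stochastic and $\mathsf{softmax}(B^c)\le S\cdot P$ entrywise for all members and heads.

For example, consider all biases of the form

$$
B^c_{ij}=b^c(d(i,j))+\rho^c(U_{ij}),
$$

where $d$ is a distance with at most $D$ values, $b^c$ is an arbitrary real table, and $\rho^c$ is any function of relative features $U_{ij}$, such as RRWP, with $|\rho^c|\le\beta$. Let row $i$ of $P$ first pick a uniform value of $d(i,\cdot)$ and then a uniform token at that distance. Softmax entries at equal distance differ by a factor of at most $e^{2\beta}$, so $(P,De^{2\beta})$ is an envelope.

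**Theorem 2.** *Let a family of real-valued biases have envelope $(P,S)$, and let $s\ge1$ be an integer. From $P$ alone, one can randomly assign to each token $O(s)$ numbers and at most $2s$ pairs containing it, such that the following holds for every $B$ in the family. Each token can compute its vectors $u_i^c,w_i^c$, of dimension $2(2s+1)^2$, from its own numbers and the values of $B^c$ on its own pairs, and*

$$
\mathbb E\,\sup_{\mathcal N}\mathsf{err}(\mathcal N)\le\frac{18\,(6hS\Lambda^2e^{3R})^L}{\sqrt s},
$$

*where $\mathcal N$ ranges over all $(R,\Lambda)$-regular networks with $L$ layers.*

> **Insight 2:** A learnable bias with a bounded envelope needs to be evaluated on only a constant number of pairs per token.

## 3 The cost of absolute positional embeddings

This section shows that Theorem 1 is optimal in $\varepsilon$ and identifies what a bias is still needed for; see Appendix C for the proofs.

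**Accuracy** Our first lower bound holds even if only the `[cls]` output must be preserved and the PE has arbitrary real entries.

**Theorem 3.** *There is an absolute constant $c>0$ and, for each $R\ge0$, an $(R,1)$-regular network with two layers and one head such that the following holds for all $0<\varepsilon\le1/2000$ and all sufficiently large $n$.*

1. *For the edge mask of some directed graph, every absolute PE that preserves the `[cls]` output up to $\varepsilon$ on all inputs has dimension at least $c\,e^{2R}/\varepsilon^2$.*
2. *Every procedure that computes this output up to $\varepsilon$ for all graphs and inputs, given the input and an input-independent encoding of the graph, needs at least $c\,e^{2R}\varepsilon^{-2}\log n$ bits of encoding per token.*

The second statement covers any retrained architecture of any depth. The factor $e^{2R}$ shows that the exponential dependence on $R$ in Theorem 1 is unavoidable. So is the exponential dependence on $L$, as one sees by appending layers that multiply the state by $\Lambda$.

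**Worst-node accuracy and equivariance** Theorem 1 controls the nodes on average and breaks the symmetries of the graph. Neither concession can be dropped.

**Proposition 4.** *There are $(0,1)$-regular networks with at most two layers for which the following holds for infinitely many $n$.*

1. *For some edge mask, error at most $1/16$ at every node on every input requires dimension $\Omega(n/\log n)$.*
2. *For some edge mask, `[cls]` error below $1$ on every input requires dimension at least $(n-3)/2$ if the matrix $\langle u_i,w_j\rangle$ is invariant under the automorphisms of the graph.*

The second statement is a quantitative counterpart of the separation by Black et al. (2024). It also applies to PEs that are equivariant only up to an orthogonal change of basis.

> **Insight 3:** Removing the bias costs $\Theta(1/\varepsilon^2)$ dimensions. The cost grows with the graph if one requires vanishing error, unbounded content logits, worst-node accuracy, or exact equivariance.

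## 4 Limitations

Our results concern approximation, so they do not give a bias-free version of the exact GD-WL simulation. The constants are worst-case and far too large to certify a deep trained model, and we report no experiments. We bound outputs but not gradients. In Theorem 2, the bias must be independent of the draw, so the PE would be redrawn at each training step. The constant-dimensional PEs can have very large entries, which the second part of Theorem 1 avoids at a polylogarithmic cost. Finally, our PEs enter the queries and keys directly and do not pass through LayerNorm.

## 5 Conclusion

We showed that the attention bias of a graph transformer can be replaced by an absolute PE whose dimension does not depend on the graph, uniformly over all node features and without changing the network. The required dimension is $\Theta(1/\varepsilon^2)$ in the worst case, and the construction extends to learnable biases. For graph-level and average node-level predictions at fixed accuracy, relative PEs thus offer no power beyond that of absolute PEs.

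## A Background

**Basic notation** For a real matrix $A$, let $\|A\|:=\max\{\sum_{ij}A_{ij}y_iz_j: y,z\in\{\pm1\}^n\}$. The symbol $\circ$ denotes the entrywise product, and $\sigma_e$ denotes independent uniform signs.

**Known results** We use the following facts.

- **(A1) Grothendieck's inequality** (see Alon and Naor, 2006). For vectors $\alpha_i,\beta_j$ in a real Hilbert space, $\sum_{ij}A_{ij}\langle\alpha_i,\beta_j\rangle\le2\|A\|\max_i|\alpha_i|\max_j|\beta_j|$.
- **(A2) Symmetrization and contraction** (Ledoux and Talagrand, 1991). For independent $Y_e$ and a finite class of bounded functions $f$, we have $\mathbb E\max_f\sum_e(f(Y_e)-\mathbb Ef(Y_e))\le2\,\mathbb E\max_f\sum_e\sigma_ef(Y_e)$. For a finite set of vectors $t$, we have $\mathbb E\max_t\sum_e\sigma_e|t_e|\le\mathbb E\max_t\sum_e\sigma_et_e$.
- **(A3) Johnson and Lindenstrauss (1984).** For $N\ge2$ vectors and $0<\gamma<1$, some linear map into dimension $O(\gamma^{-2}\log N)$ changes each inner product $\langle\alpha,\beta\rangle$ among them by at most $\gamma|\alpha||\beta|$.
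- **(A4) Khintchine's inequality** (Szarek, 1976). $\mathbb E|\sum_e\sigma_et_e|\ge|t|/\sqrt2$.
- **(A5) Sign patterns** (Warren, 1968; Goldberg and Jerrum, 1995). $N$ quadratic polynomials in $\ell$ real variables realize at most $(16eN)^\ell$ sign vectors in $\{-,0,+\}^N$.

We also need an elementary identity.

**Lemma 5.** *Fix a query and keys of norm at most $\sqrt R$ and values of norm at most $1$, and let $K_j:=e^{\langle q,k_j\rangle}$. Let $a$ and $\tilde a$ be the attention outputs for non-negative rows $p\ne0$ and $\tilde p$. If $\tilde p=0$, let $\tilde a$ be any vector of norm at most $1$. Then*

$$
\Big(\sum_jp_jK_j\Big)(a-\tilde a)=\sum_j(p_j-\tilde p_j)K_j(v_j-\tilde a).
$$

*In particular, $\|p-\tilde p\|_1\le\delta\|p\|_1$ implies $|a-\tilde a|\le2e^{2R}\delta$.*

*Proof.* The left side equals $\sum_jp_jK_j(v_j-\tilde a)$, and $\sum_j\tilde p_jK_j(v_j-\tilde a)=0$. The second claim follows from $e^{-R}\le K_j\le e^R$ and $|v_j-\tilde a|\le2$. ∎

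## B Proving that the bias can be removed

Here, we prove Theorems 1 and 2. Throughout, $P$ is row-stochastic and $P^c:=\mathsf{softmax}(B^c)\le S\cdot P$ for every head $c$. Note that this forces $S\ge1$.

**Proof overview** We sample a sparse pattern from $P$ and bound its error on sign vectors (Lemma 6). We extend this bound to one head on all inputs (Lemma 7) and then to entire networks (Proposition 8). Finally, we realize the pattern by absolute PEs (Lemma 9).

### B.1 Sampling the pattern

**Token weights** Let $\nu$ be the average of the point mass on `[cls]` and the uniform distribution on $[n]$. Viewing distributions as row vectors, set

$$
\pi:=\sum_{t\ge0}2^{-t-1}\nu P^t,\qquad\mu:=\pi P,\qquad W_{ij}:=\pi_iP_{ij}.
$$

Then $\pi$ is a positive probability vector, $W$ has row sums $\pi$ and column sums $\mu$, and

$$
\nu\le2\pi,\qquad\pi P^c\le S\,\pi P\le2S\pi.\tag{1}
$$

**Draws** Each row $i$ draws $s$ pairs $(i,j)$ with probabilities $W_{ij}/\pi_i$. Each column $j$ with $\mu_j>0$ draws $s$ pairs $(i,j)$ with probabilities $W_{ij}/\mu_j$. All draws are independent. Every draw of $(i,j)$ adds

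$$
\omega_{ij}:=\frac{\pi_i\mu_j}{s(\pi_i+\mu_j)}\le\frac{\min(\pi_i,\mu_j)}{s}
$$

to entry $(i,j)$ of an initially zero matrix $\widetilde W$. The expected number of draws of $(i,j)$ is $sW_{ij}(1/\pi_i+1/\mu_j)$, so $\mathbb E\widetilde W=W$.

Let $E$ be the set of drawn pairs. A pair is *owned* by its row if the row drew it, and by its column otherwise. Every row and column owns at most $s$ pairs, and every row owns at least one.

**Lemma 6.** *For every fixed $g\in[0,1]^{n\times n}$, we have $\mathbb E\|(W-\widetilde W)\circ g\|\le4/\sqrt s$.*

*Proof.* Index the draws by $e$, let $(i_e,j_e)$ be the pair drawn, and put $\gamma_e:=\omega_{i_ej_e}g_{i_ej_e}$. By symmetrization, the expectation is at most

$$
2\,\mathbb E\max_{y,z}\sum_e\sigma_e\gamma_e\,y_{i_e}z_{j_e}.
$$

For signs, $y_iz_j=|y_i+z_j|-1$, and $\sum_e\sigma_e\gamma_e$ has mean zero. Applying contraction conditionally on the draws, we obtain the upper bound

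$$
2\,\mathbb E\max_{y,z}\sum_e\sigma_e\gamma_e(y_{i_e}+z_{j_e})
=2\sum_i\mathbb E\Big|\sum_{e:\,i_e=i}\sigma_e\gamma_e\Big|+2\sum_j\mathbb E\Big|\sum_{e:\,j_e=j}\sigma_e\gamma_e\Big|.
$$

The inner sum for row $i$ has second moment

$$
\mathbb E\sum_{e:\,i_e=i}\gamma_e^2\le\frac{\pi_i}{s}\,\mathbb E\sum_j\widetilde W_{ij}=\frac{\pi_i^2}{s}.
$$

Its expected absolute value is thus at most $\pi_i/\sqrt s$. Likewise, the sum for column $j$ contributes at most $\mu_j/\sqrt s$. Since $\pi$ and $\mu$ each sum to one, the claim follows. ∎

For each head, define

$$
\widetilde P^c_{ij}:=P^c_{ij}\,\widetilde W_{ij}/W_{ij}\quad\text{for }(i,j)\in E,\qquad\widetilde P^c_{ij}:=0\quad\text{otherwise},
$$

and let $\eta_c:=\|\mathrm{diag}(\pi)(P^c-\widetilde P^c)\|$. Put $g^c_{ij}:=P^c_{ij}/(SP_{ij})$ where $P_{ij}>0$, and $g^c_{ij}:=0$ elsewhere. Then $\mathrm{diag}(\pi)(P^c-\widetilde P^c)=S\,(W-\widetilde W)\circ g^c$, so Lemma 6 gives

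$$
\mathbb E\,\eta_c\le4S/\sqrt s.\tag{2}
$$

### B.2 From sign vectors to networks

**Lemma 7.** *Let all queries and keys have norm at most $\sqrt R$ and all values have norm at most $1$. Let $a$ and $\tilde a$ be the attention outputs for $P^c$ and $\widetilde P^c$, with zero rows treated as in Lemma 5. Then*

$$
\sum_i\pi_i|a_i-\tilde a_i|\le4e^{2R}\eta_c.
$$

*Proof.* Choose unit vectors $\xi_i$ with $\langle\xi_i,a_i-\tilde a_i\rangle=|a_i-\tilde a_i|$. Since $\sum_jP^c_{ij}e^{\langle q_i,k_j\rangle}\ge e^{-R}$, Lemma 5 yields

$$
e^{-R}\sum_i\pi_i|a_i-\tilde a_i|\le\sum_{ij}\pi_i(P^c_{ij}-\widetilde P^c_{ij})\,e^{\langle q_i,k_j\rangle}\langle\xi_i,v_j-\tilde a_i\rangle.
$$

The map $\phi(q):=\bigoplus_{t\ge0}q^{\otimes t}/\sqrt{t!}$ satisfies $\langle\phi(q),\phi(k)\rangle=e^{\langle q,k\rangle}$. Hence,

$$
e^{\langle q_i,k_j\rangle}\langle\xi_i,v_j-\tilde a_i\rangle=\big\langle\phi(q_i)\otimes(\xi_i,-\langle\xi_i,\tilde a_i\rangle),\ \phi(k_j)\otimes(v_j,1)\big\rangle.
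$$

Both vectors have norm at most $\sqrt2\,e^{R/2}$. By (A1), the double sum is at most $4e^R\eta_c$. ∎

We call a real matrix $M^c$ *faithful* if, for each nonzero row $p$ of $\widetilde P^c$, some positive multiple of the corresponding row of $\exp M^c$ is within $\ell_1$-distance $\|p\|_1/\sqrt s$ of $p$.

**Proposition 8.** *Let $M^1,\dots,M^h$ be faithful, and put*

$$
\zeta:=\frac2{\sqrt s}+\frac4{hS}\sum_c\eta_c,\qquad\Gamma:=6hS\Lambda^2e^{3R}.
$$

*Replacing $B$ by $M$ in any $(R,\Lambda)$-regular network $\mathcal N$ with $L$ layers gives $\mathsf{err}(\mathcal N)\le\zeta\,\Gamma^L$. Moreover, $\mathbb E\zeta\le18/\sqrt s$.*

*Proof.* The last claim follows from (2). For the first, fix an input. Let $X$ and $X'$ be the states of the two models after $\ell$ layers, and set $d_i:=|x_i-x'_i|$ and $D_\ell:=\sum_i\pi_id_i$. Then $D_0=0$. We split the error of head $c$ in the next layer into two parts.

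*Changing the states.* We keep $P^c$ and move the queries, keys, and values linearly from those of $X$ to those of $X'$. The norm bounds hold along the segment, so the attention weights satisfy $\alpha_{ij}\le e^{2R}P^c_{ij}$. The derivative of the output is

$$
\dot a_i=\sum_j\alpha_{ij}\dot v_j+\sum_j\alpha_{ij}\big(\langle\dot q_i,k_j\rangle+\langle q_i,\dot k_j\rangle\big)(v_j-a_i).
$$

Thus $a_i$ moves by at most

$$
2\sqrt R\,\Lambda d_i+e^{2R}(1+2\sqrt R)\,\Lambda\sum_jP^c_{ij}d_j.
$$

Using $2\sqrt R\le e^R$ and (1), the $\pi$-average of this quantity is at most $5S\Lambda e^{3R}D_\ell$.

*Changing the bias.* We keep $X'$ and pass from $P^c$ to $\widetilde P^c$ and then to $\exp M^c$. On zero rows of $\widetilde P^c$, we take $\tilde a_i$ to be the output for $\exp M^c$. By Lemmas 7 and 5, the $\pi$-average of the change is at most $4e^{2R}\eta_c+2e^{2R}/\sqrt s$. The dependence of $X'$ on the draws is harmless because Lemma 7 holds for all inputs.

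Summing over the heads and using that $F$ is $\Lambda$-Lipschitz, we obtain

$$
D_{\ell+1}\le\Lambda\big(D_\ell+5hS\Lambda e^{3R}D_\ell+hSe^{2R}\zeta\big)\le\Gamma\,(D_\ell+\zeta/6).
$$

Since $\Gamma\ge6$, this gives $D_L\le\frac\zeta6\sum_{\ell=1}^L\Gamma^\ell\le\zeta\Gamma^L/5$. The error on the given input equals $2\sum_i\nu_id_i$ after the last layer, which is at most $4D_L$ by (1). ∎

### B.3 Realizing the pattern by absolute PEs

We fix a head and drop the superscript $c$. Let $E'\subseteq E$ consist of the pairs on which $B$ is finite, and put

$$
T_{ij}:=B_{ij}+\ln(\widetilde W_{ij}/W_{ij})\qquad\text{for }(i,j)\in E'.
$$

Each row of $\widetilde P$ vanishes outside $E'$ and is proportional to $e^{T_{ij}}$ on $E'$. Hence, $M$ is faithful whenever the following holds:

$(\ast)$ $M=T$ on $E'$, and in each row $i$ that meets $E'$, all other entries are at most $\max_jT_{ij}-\ln(n\sqrt s)$.

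**Lemma 9.** *There is a faithful matrix $M_{ij}=\langle u_i,w_j\rangle$ of each of the following kinds.*

1. *The dimension is $8s+2$.*
2. *If $B$ is real-valued, the dimension is $2(2s+1)^2$, and the vectors are computed token-wise as in Theorem 2.*
3. *The dimension, norms, and bit lengths are as in the second part of Theorem 1.*

*Proof.* We start with an observation. Given values on a set $J\subseteq[n]$, there is a polynomial of degree at most $2|J|$ that takes these values on $J$ and lies below any prescribed bounds on $[n]\setminus J$. Indeed, take an interpolating polynomial and subtract a large multiple of $\prod_{j\in J}(z-j)^2$.

*Part 1.* View $E'$ as a bipartite graph between rows and columns. Every vertex owns at most $s$ edges, so every subgraph has a vertex of degree at most $2s$. Removing such vertices repeatedly and reversing the order, we obtain an order in which each vertex has at most $2s$ earlier neighbors.

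We set $M_{ij}:=f_i(j)+g_j(i)$ and choose polynomials $f_i,g_j$ of degree at most $4s$ in this order. When row $i$ is reached, $g_j$ is known for every earlier column $j$. By the observation, we can choose $f_i$ such that $M_{ij}=T_{ij}$ for its earlier neighbors and $M_{ij}$ obeys the bound in $(\ast)$ for all other earlier columns. Columns are treated symmetrically. Each entry is settled when the later of its row and column is reached, so $(\ast)$ holds.

Let $\mathsf m(z):=(1,z,\dots,z^{4s})$, and identify polynomials with their coefficient vectors. Then $u_i:=(f_i,\mathsf m(i))$ and $w_j:=(\mathsf m(j),g_j)$ realize $M$ in dimension $8s+2$.

*Part 2.* Now $E'=E$. Let $\alpha_i(z)$ be the product of $(z-j)^2$ over the pairs $(i,j)$ owned by row $i$. Let $\beta_j(z)$ be the product of $(z-i)^2$ over the pairs owned by column $j$. Thus $\alpha_i(j)=0$ exactly on row-owned pairs, $\beta_j(i)=0$ exactly on column-owned pairs, and both are at least $1$ elsewhere.

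By the observation, we choose polynomials of degree at most $2s$ as follows.

- On pairs owned by row $i$, let $f_i(j)=T_{ij}/\beta_j(i)$. For all other $j$, let $f_i(j)\le\min\{0,T_{ij_0}-\ln(n\sqrt s)\}$, where $(i,j_0)$ is a fixed pair owned by row $i$.
- On pairs owned by column $j$, let $g_j(i)=T_{ij}/\alpha_i(j)$. For all other $i$, let $g_j(i)\le0$.

Then $M_{ij}:=f_i(j)\beta_j(i)+\alpha_i(j)g_j(i)$ equals $T_{ij}$ on $E$ and is at most $f_i(j)$ elsewhere, so $(\ast)$ holds. With $\mathsf m(z):=(1,z,\dots,z^{2s})$, it is realized by

$$
u_i:=\big(f_i\otimes\mathsf m(i),\ \alpha_i\otimes\mathsf m(i)\big),\qquad w_j:=\big(\mathsf m(j)\otimes\beta_j,\ \mathsf m(j)\otimes g_j\big).
$$

Each token stores $n$ and its own index. For each of the at most $2s$ pairs owned by its row or column, it also stores the partner's index, the offset $\ln(\widetilde W_{ij}/W_{ij})$, and the divisor used above. These numbers do not depend on $B$. Together with the values of $B$ on these pairs, they determine the token's vectors.

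*Part 3.* Let $\delta:=1/(5\sqrt s)$ and $\tau:=\ln(n/\delta)$. Define

$$
H_{ij}:=\max\{0,\ \tau+T_{ij}-\max_{j'}T_{ij'}\}\quad\text{on }E',\qquad H_{ij}:=0\quad\text{elsewhere}.
$$

Let $p$ be a nonzero row of $\widetilde P$, scaled to have maximum $1$. The corresponding row of $e^{H-\tau}$ has entries $\max\{p_j,\delta/n\}$, so it is within $\ell_1$-distance $\delta$ of $p$. Changing each entry of $H$ by at most $\delta$ moves this row by at most $(e^\delta-1)(\|p\|_1+\delta)\le4\delta\|p\|_1$. Hence, every $M$ that is entrywise within $\delta$ of $H$ is faithful.

Split $H=H'+H''$ into its row-owned and column-owned entries, all of which lie in $[0,\tau]$. Let $\lambda^2:=\tau\sqrt s$, and let $\mathbf e_i$ denote the standard basis vectors. The vectors

$$
(H'_{i,\cdot}/\lambda,\ \lambda\mathbf e_i)\qquad\text{and}\qquad(\lambda\mathbf e_j,\ H''_{\cdot,j}/\lambda)
$$

have inner product $H_{ij}$ and squared norm at most $2\tau\sqrt s$. Applying (A3) with $\gamma=\delta/(4\tau\sqrt s)$ reduces the dimension to $O(s^2\log^3(ns))$ and changes inner products and squared norms by at most $\delta/2$. Rounding to a grid whose mesh is inverse polynomial in $s\log n$ costs at most another $\delta/2$. ∎

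**Proving Theorem 1** Take $P:=\frac1h\sum_cP^c$ and $S:=h$, and fix an outcome of the draws with $\zeta\le18/\sqrt s$. This choice does not involve the network. Proposition 8, together with parts 1 and 3 of Lemma 9, gives the two statements. ∎

**Proving Theorem 2** Take the given envelope $(P,S)$. The draws depend only on $P$. Apply Proposition 8 with part 2 of Lemma 9 and take expectations. ∎

## C Proofs of Section 3

We consider $m=n-1$ nodes and the `[cls]` token. A directed graph, possibly with loops, is given by non-empty out-neighborhoods $N_i\subseteq[m]$. Its *edge mask* is $0$ on the pairs $(i,j)$ with $j\in N_i$ and on the pairs $(\texttt{[cls]},j)$ with $j\in[m]$. It is $-\infty$ elsewhere. Below, $C$ and $C'$ are absolute constants.

We first show that PEs of low dimension produce only few essentially different heads.

**Lemma 10.** *For $0<\delta\le1/2$, the real $n\times n$ matrices of rank at most $r$ can be split into at most $(n/\delta)^{Cn(r+1)}$ classes with the following property. If two matrices in one class are used as a bias, then, under the norm bounds of Lemma 5, their attention outputs differ by at most $8e^{2R}\delta$ at every token.*

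*Proof.* Subtract from each row its maximum. This leaves attention unchanged and gives a matrix $M_{ij}=\langle u_i,w_j\rangle\le0$ with $u_i,w_j\in\mathbb R^{r+1}$. Let $t_0:=\lceil\delta^{-1}\ln(n/\delta)\rceil$, and classify $M$ by the signs of $M_{ij}+t\delta$ for all $i,j$ and $t\in\{0,\dots,t_0\}$. These are $n^2(t_0+1)$ quadratic polynomials in $2n(r+1)$ variables, so (A5) bounds the number of classes.

Replacing $M_{ij}$ by $\max\{M_{ij},-t_0\delta\}$ changes each row of $\exp M$ by at most $\delta$ in relative $\ell_1$-distance. After this replacement, two matrices in one class differ entrywise by at most $\delta$, so the rows of their exponentials have relative distance at most $2\delta$. Three applications of Lemma 5 finish the proof. ∎

**Proof of Theorem 3**

*The network.* The input of token $i$ is a triple $(y_i,z_i,\xi_i)$. The first layer uses the query $\sqrt R$, the key $z_j$ clipped to $[-\sqrt R,\sqrt R]$, and the value $y_j$ clipped to $[-1,1]$. It maps the attention output $a_i$ to the new state $|\xi_i+a_i|-1$, which equals $\xi_ia_i$ if $\xi_i=\pm1$. The second layer has zero queries and keys, uses the state clipped to $[-1,1]$ as its value, and returns the attention output. This network is $(R,1)$-regular. Under an edge mask and for signs $\xi_i$, its `[cls]` output is $\frac1m\sum_{i\le m}\xi_ia_i$.

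*Many graphs.* Let

$$
\theta:=e^{-2R},\qquad\Delta:=\big\lfloor e^{2R}/(240\varepsilon)^2\big\rfloor,\qquad\kappa:=\theta\Delta.
$$

Then $64\le\kappa\le(240\varepsilon)^{-2}$. Assume $m\ge\max\{\Delta^2,2^{16}\}$, and consider graphs with $|N_i|=\Delta$ for all $i$. Call two of them *close* if $|N_i\cap N'_i|>\Delta/2$ for more than $m/2$ nodes $i$.

For a fixed graph and a uniformly random one, this inequality holds at a given node with probability at most $2^\Delta(\Delta/m)^{\Delta/2}\le2^\Delta m^{-\Delta/4}$, independently over the nodes. The two graphs are therefore close with probability at most

$$
2^m\big(2^\Delta m^{-\Delta/4}\big)^{m/2}\le m^{-\Delta m/16}.
$$

A greedy choice yields a family $\mathcal G$ of at least $m^{\Delta m/16}$ graphs, no two of which are close.

*Any two of them are separated.* Fix two graphs in $\mathcal G$. Put each node into a set $A$ independently with probability $\theta$. For $j\in A$, let $z_j=\sqrt R$ and let $y_j$ be a uniform sign. For $j\notin A$, let $z_j=-\sqrt R$ and $y_j=0$. In the first graph,

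$$
a_i=\frac1{Z_i}\sum_{j\in N_i\cap A}y_j,\qquad Z_i:=|N_i\cap A|+\theta|N_i\setminus A|\le|N_i\cap A|+\kappa.
$$

The output $a'_i$ in the second graph has the same form.

Consider a node with $|N_i\setminus N'_i|\ge\Delta/2$. By Chebyshev's inequality, $|(N_i\setminus N'_i)\cap A|<\kappa/4$ has probability at most $8/\kappa\le1/8$. By Markov's inequality, $Z_i>5\kappa$ has probability at most $1/4$. If neither event occurs, then $a_i-a'_i$ is a linear form in the signs with at least $\kappa/4$ coefficients of size at least $1/(5\kappa)$. By (A4),

$$
\mathbb E|a_i-a'_i|\ge\frac12\cdot\frac1{\sqrt2}\cdot\frac{\sqrt{\kappa/4}}{5\kappa}\ge\frac1{30\sqrt\kappa}.
$$

At least half of the nodes are of this kind. Hence, some choice of $y$ and $z$ gives $\frac1m\sum_i|a_i-a'_i|\ge1/(60\sqrt\kappa)\ge4\varepsilon$. Choosing signs $\xi_i$ with $\xi_i(a_i-a'_i)\ge0$, the two `[cls]` outputs differ by at least $4\varepsilon$.

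*Counting.* Distinct graphs in $\mathcal G$ must therefore have distinct encodings. This requires at least $\frac{\Delta m}{16n}\log_2m$ bits per token, which proves the second statement.

For the first statement, suppose that every graph in $\mathcal G$ has a PE of dimension at most $r$ with error at most $\varepsilon$. Then $r\ge1$, since one matrix cannot serve two graphs. Apply Lemma 10 with $\delta:=\varepsilon e^{-2R}/16$. For two matrices in one class, the states differ by at most $\varepsilon/2$ after the first layer and by at most $\varepsilon$ after the second. If the PEs of two graphs were in the same class, their true outputs would differ by at most $3\varepsilon$ on all inputs, a contradiction. Since $1/\delta=O(\Delta)=O(n)$, we conclude that

$$
m^{\Delta m/16}\le n^{C'n(r+1)}.
$$

Hence, $r=\Omega(\Delta)=\Omega(e^{2R}/\varepsilon^2)$. ∎

**Proof of Proposition 4**

For the first statement, take one layer with zero queries and keys that returns the average of the clipped inputs over $N_i$. Let $m$ be even. By Hoeffding's inequality, a random subset of $[m]$ of size $m/2$ meets a fixed one in more than $3m/8$ elements with probability $2^{-\Omega(m)}$. A greedy choice thus gives $2^{\Omega(m)}$ such subsets with pairwise intersections of size at most $3m/8$. Choosing each $N_i$ among them yields $2^{\Omega(m^2)}$ graphs.

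If two of these graphs differ at node $i$, then the indicator of $N_i$ produces the output $1$ at $i$ in the first graph and at most $3/4$ in the second. Apply Lemma 10 with $R=0$ and $\delta=1/128$. Since $3/16<1/4$, PEs with error at most $1/16$ for the two graphs lie in different classes. Hence, $2^{\Omega(m^2)}\le n^{C'n(r+1)}$, which gives $r=\Omega(n/\log n)$.

For the second statement, let $4$ divide $m$. Take a perfect matching with adjacency matrix $A$ and the network from the proof of Theorem 3 with $R=0$. On pairs of nodes, an automorphism-invariant matrix has the form $aI+bA+c\,\mathbf 1\mathbf 1^{\top}$. On the orthogonal complement of $\mathbf 1$, its eigenvalues are $a+b$, with multiplicity $m/2-1$, and $a-b$, with multiplicity $m/2$. If its rank is below $m/2-1=(n-3)/2$, then $a=b=0$.

The `[cls]` row and column are also constant on the nodes, so the bias-free `[cls]` output is then invariant under all permutations of the node inputs. Consider inputs $(y_i,0,y_i)$ with equally many signs of each kind. The true output is $1$ if all matched nodes agree and $-1$ if they all disagree. These two inputs are permutations of each other, so the error is at least $1$ on one of them. ∎
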